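# A Shorter Convergence Proof for Decentralized SGD with Aggregation Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a shorter, self-contained proof of the convergence theorems for Byzantine-robust decentralized SGD with aggregation budgets (Anonymous, 2026). The proof analyzes each honest node on its own objective and then uses heterogeneity at a single point. For the stationarity bound, that point is the output. For the last-iterate bound under quadratic growth, it is the nearest local minimizer, where the local gradient vanishes and a triangle inequality completes the argument. We recover both theorems at full strength, weaken the heterogeneity assumption in the second, and obtain the correct order of the error floor. The refined bound for the softmax aggregator LASA follows by substitution.

## 1 Introduction

An honest node can screen untrusted models by evaluating them on its own data. Anonymous (2026), hereafter *the source*, formalizes this through aggregation budgets, which limit how much aggregation can raise a node's local loss. Its main result is a global stationarity bound (Theorem 3.1), with a last-iterate counterpart under quadratic growth (Theorem 3.2). We reprove both under the same numbers.

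### 1.1 Motivation and Related Work

The only earlier proof we know is that of the source. It compares local and global gradients once for stationarity and again, through a separate lemma, for the last iterate. It then repeats the descent argument for LASA. We show that the second comparison and the second descent argument are unnecessary.

Our local estimates are standard. Summing the descent inequality and sampling an iterate is the method of Ghadimi & Lan (2013). The passage from quadratic growth to a Polyak–Łojasiewicz inequality, and the resulting type of SGD recursion, appear in Karimi et al. (2016); see also Necoara et al. (2019). The entropy bound on a softmax average is also known (see Pan et al., 2019).

The passage to the global objective has precedents too. Li et al. (2020) compare loss-based aggregation with non-cooperative learning. Kuwaranancharoen & Sundaram (2025) analyze filtering methods for strongly convex losses through a ball containing the local minimizers. Khaled et al. (2020) measure heterogeneity only at the global minimizer. Ajalloeian & Stich (2020) study a gradient-bias condition of the same form as Assumption 3, and our tightness example adapts theirs.

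### 1.2 Our Contributions

- We derive both last-iterate guarantees from one distance bound through the nearest local minimizer. This removes the second gradient comparison and the separate consensus argument.
- We prove the stationarity theorem for budgets that hold only in expectation and may be negative. The refined LASA bound (Theorem 4.3 of the source) becomes a special case, and no variational characterization of softmax is needed.
- We improve the stated floor from order $\delta_1^2/(1-\delta_2)^2$ to order $\delta_1^2/(1-\delta_2^2)$, which is attained.

For the stationarity bound taken alone, the simplification is modest. Its two ingredients, SGD descent and a form of Young's inequality, are those of the source, and we only separate them. The arguments that disappear belong to the last-iterate and LASA bounds.

**Paper organization.** Section 2 fixes the setting, Section 3 states the theorems, and Section 4 treats LASA. Section 5 compares the two proofs. Appendices A and B contain all proofs, none of which invokes a result of the source.

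## 2 Aggregation Budgets for Decentralized SGD

Let $\mathcal H$ be the set of $h\ge1$ honest nodes, with losses $f_i:\mathbb R^d\to\mathbb R$ and average loss $F=\frac1h\sum_{i\in\mathcal H}f_i$. Node $i$ starts from a deterministic $x_i^0$. In round $t$ it uses a stochastic gradient $g_i^t$ and a deterministic stepsize $\gamma_t$ to compute

$$\tilde x_i^t=x_i^t-\gamma_tg_i^t,\qquad x_i^{t+1}=\sum_{j\in\mathcal S_i}\omega_{ij}^t\tilde x_{ij}^t. \tag{2.1}$$

The set $\mathcal S_i$ consists of $i$ and its neighbors. The message $\tilde x_{ij}^t$ equals $\tilde x_j^t$ if $j$ is honest and is arbitrary otherwise. The weights are nonnegative and sum to one. Write $\ell_{ij}^t=f_i(\tilde x_{ij}^t)$.

**Definition 1** (Aggregation budgets; Anonymous, 2026). Deterministic real numbers $\beta_{i,t}$ are *aggregation budgets* if $\sum_j\omega_{ij}^t\ell_{ij}^t\le\ell_{ii}^t+\beta_{i,t}$ for all $i\in\mathcal H$ and $t\ge0$, on every trajectory.

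For convex $f_i$, Jensen's inequality gives $f_i(x_i^{t+1})\le\sum_j\omega_{ij}^t\ell_{ij}^t$. Budgets therefore satisfy

$$\mathbb E f_i(x_i^{t+1})\le\mathbb E f_i(\tilde x_i^t)+\beta_{i,t}. \tag{2.2}$$

This is the only property of the aggregator that we use.

**Notation.** Let $f_i^\star=\inf f_i$, $F^\star=\inf F$, and $e_{i,t}=\mathbb E f_i(x_i^t)-f_i^\star$. The history $\mathcal F_t$ before round $t$ determines $x_i^t$. For vectors $(z_i)_{i\in\mathcal H}$ with mean $\bar z$, put

$$\operatorname{Var}(z_i)=\frac1h\sum_i\|z_i-\bar z\|^2=\min_{z}\frac1h\sum_i\|z_i-z\|^2. \tag{2.3}$$

The model and gradient disagreements are $\mathcal C_t=\operatorname{Var}(x_i^t)$ and $\mathcal G_t=\operatorname{Var}(\nabla F(x_i^t))$.

## 3 Convergence Analysis with Aggregation Budgets

In this section the $\beta_{i,t}$ are any real numbers satisfying (2.2). The assumptions are those of the source and apply to each $i\in\mathcal H$.

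**Assumption 1** (Stochastic gradients). For all $t$, $\mathbb E[g_i^t\mid\mathcal F_t]=\nabla f_i(x_i^t)$ and $\mathbb E[\|g_i^t-\nabla f_i(x_i^t)\|^2\mid\mathcal F_t]\le\sigma^2$.

**Assumption 2** (Smooth convex objectives). The loss $f_i$ is convex with $L$-Lipschitz gradient, and $f_i^\star>-\infty$.

**Assumption 3** (Relative gradient heterogeneity). For constants $\delta_1\ge0$ and $0\le\delta_2<1$, and all $x$,
$$\|\nabla f_i(x)-\nabla F(x)\|^2\le\delta_1^2+\delta_2^2\|\nabla F(x)\|^2.$$

**Assumption 4** (Quadratic growth). The set $\mathcal X_i^\star=\arg\min f_i$ is nonempty, and $F$ has a unique minimizer $x^\star$. For constants $\mu_{\rm loc},\mu_F>0$ and all $x$,
$$f_i(x)-f_i^\star\ge\frac{\mu_{\rm loc}}2\operatorname{dist}(x,\mathcal X_i^\star)^2,\qquad F(x)-F^\star\ge\frac{\mu_F}2\|x-x^\star\|^2.$$

For $\rho>\delta_2^2/(1-\delta_2^2)$ and $T\ge1$, set

$$\chi_\rho=\frac1{1+\rho}-\frac{\delta_2^2}{\rho}>0,\qquad \Gamma_T=\sum_{t<T}\gamma_t,\qquad r=\frac{\delta_1}{\sqrt{1-\delta_2^2}}.$$

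This $\chi_\rho$ equals the source's constant of the same name.

**Theorem 3.1.** *Let Assumptions 1–3 hold and let $0<\gamma_t\le1/L$. Draw $R\in\{0,\dots,T-1\}$ independently of the run, with $\Pr(R=t)=\gamma_t/\Gamma_T$. Put*

$$D_i=\frac{2e_{i,0}+L\sigma^2\sum_{t<T}\gamma_t^2+2\sum_{t<T}\beta_{i,t}}{\Gamma_T}.$$

*For every $\rho$ as above and every $i\in\mathcal H$,*

$$\mathbb E\|\nabla F(x_i^R)\|^2\le\frac{D_i}{\chi_\rho}+\frac{\delta_1^2}{\rho\chi_\rho},\qquad \mathbb E\mathcal G_R\le\frac{\sum_jD_j}{h\chi_\rho}+\frac{\delta_1^2}{\rho\chi_\rho}. \tag{3.1}$$

*If $\gamma_t=1/(L\sqrt T)$ and $\beta_{j,t}\le q_j/T$ with $q_j\ge0$ for all $j\in\mathcal H$ and $t<T$, then*

$$\max\bigl\{\mathbb E\|\nabla F(x_i^R)\|^2,\ \mathbb E\mathcal G_R\bigr\}\le\frac{4L\max_j(e_{j,0}+q_j)+2\sigma^2}{(1-\delta_2)^2\sqrt T}+2r^2. \tag{3.2}$$

The bounds (3.1) are exactly (3.7) and (3.8) of the source. Since $r^2\le\delta_1^2/(1-\delta_2)^2$, the bound (3.2) implies its (3.9).

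**Theorem 3.2.** *Let Assumptions 1, 2 and 4 hold, and let Assumption 3 hold for each $i$ at least on $\mathcal X_i^\star$. Put $\mu=\min\{\mu_{\rm loc}/4,L\}$ and consider either schedule below.*

*(i) Constant stepsize. Let $\gamma_t=\gamma\in(0,1/L]$ and $\beta_{i,t}\le\bar\beta_i$, where $\bar\beta_i\ge0$. Set*
$$U_{i,t}=(1-\mu\gamma)^te_{i,0}+\frac{L\gamma\sigma^2}{2\mu}+\frac{\bar\beta_i}{\mu\gamma}.$$

*(ii) Diminishing stepsizes. Let $\gamma_t=\frac2{\mu(t+t_0)}$ and $\beta_{i,t}\le\frac{q_i}{(t+t_0)^2}$, where $q_i\ge0$ and $t_0\ge\max\{2,2L/\mu\}$. Set*
$$U_{i,t}=\frac{A_i}{t+t_0-1},\qquad A_i=\max\Bigl\{(t_0-1)e_{i,0},\ \frac{2L\sigma^2}{\mu^2}+q_i\Bigr\}.$$

*Then, for every $i\in\mathcal H$ and $T\ge1$,*

$$\mathbb E\|x_i^T-x^\star\|^2\le V_{i,T}:=\frac{4U_{i,T}}{\mu_{\rm loc}}+\frac{8r^2}{\mu_F^2}, \tag{3.3}$$

$$\mathbb E[F(x_i^T)-F^\star]\le\frac L2V_{i,T},\qquad \mathbb E\mathcal C_T\le\frac1h\sum_jV_{j,T}. \tag{3.4}$$

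These bounds imply (3.10), (3.11), (3.13) and (3.14) of the source, with hidden constants depending only on $L,\mu_{\rm loc},\mu_F$ and $t_0$. The source has a factor $(1-\delta_2)^{-2}$ on every term, whereas here $\delta_2$ enters only through $r$. Its appendix also gives explicit constants, which we recover in Appendix A.3.

The heterogeneity hypothesis of Theorem 3.2 is strictly weaker than the original. For $f_1=5x^2$ and $f_2=f_3=x^2/2$, it holds with $\delta_1=0$. Yet $|f_1'-F'|=\frac32|F'|$, so Assumption 3 fails for every $\delta_1$ and every $\delta_2<1$.

## 4 Application to LASA

Given deterministic $\tau_t>0$, LASA uses the weights

$$\omega_{ij}^t=\frac{\exp(-\tau_t\ell_{ij}^t)}{\sum_{k\in\mathcal S_i}\exp(-\tau_t\ell_{ik}^t)}. \tag{4.1}$$

Let $H_{i,t}=-\sum_j\omega_{ij}^t\log\omega_{ij}^t$ and $\Delta_{i,t}^{\rm gain}=\ell_{ii}^t-\min_{k\in\mathcal S_i\cap\mathcal H}\ell_{ik}^t$.

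**Proposition 4.1.** *LASA admits the aggregation budgets $(\log|\mathcal S_i|)/\tau_t$. Under Assumptions 1 and 2, with $0<\gamma_t\le1/L$, it also satisfies (2.2) with the finite numbers*

$$\beta_{i,t}=\frac{\mathbb EH_{i,t}}{\tau_t}-\mathbb E\Delta_{i,t}^{\rm gain}. \tag{4.2}$$

Substituting (4.2) into (3.1) gives Theorem 4.3 of the source. Self-only training has $\beta_{i,t}=0$, so the LASA bound is strictly smaller whenever the numbers (4.2) have a negative sum over $t<T$.

## 5 Discussion and Conclusion

The table shows what becomes of each step of the earlier proof.

| Step in the source | Here |
|---|---|
| Local descent (Lemma B.1) | Retained |
| Heterogeneity inserted in every round (equation (B.5)) | Applied once, at the output |
| Two quadratic growth lemmas (B.2, B.3) | One inequality, used twice |
| Two recursion lemmas (B.6, B.7) | One induction, checked for each schedule |
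| Second gradient comparison (Lemma B.8) | Replaced by a triangle inequality |
| Separate objective and consensus estimates | Both read from (3.3) |
| Kullback–Leibler identity (Lemma C.1) | Not needed for the convergence bounds |
| Second descent argument (Theorem C.3) | Not needed |

The proof also explains why neither the graph nor the number of Byzantine nodes matters. Budgets let each node keep the guarantee of SGD on its own loss. Heterogeneity then measures how well a solution of that local problem solves the global one.

## A Convergence Proofs for Aggregators with Budgets

Fix an honest node and drop its index. Integrating the gradient along a segment gives the usual bound

$$\varphi(z)\le\varphi(x)+\langle\nabla\varphi(x),z-x\rangle+\frac L2\|z-x\|^2,\qquad\varphi\in\{f,F\}. \tag{A.1}$$

### A.1 Proof of Theorem 3.1

**The local bound.** Put $v_t=\nabla f(x^t)$. By (A.1) and Assumption 1,

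$$\mathbb E[f(\tilde x^t)\mid\mathcal F_t]\le f(x^t)-\gamma_t\|v_t\|^2+\frac{L\gamma_t^2}2\bigl(\|v_t\|^2+\sigma^2\bigr).$$

With $L\gamma_t\le1$ and (2.2), this gives

$$e_{t+1}+\frac{\gamma_t}2\mathbb E\|v_t\|^2\le e_t+\frac{L\gamma_t^2\sigma^2}2+\beta_t. \tag{A.2}$$

Both terms on the left are nonnegative, so by induction all these expectations are finite. Summing over $t<T$ and dividing by $\Gamma_T/2$ yields $\mathbb E\|v_R\|^2\le D$.

**Heterogeneity at the output.** For $u=\nabla F(x)$ and $v=\nabla f(x)$, expanding a square and applying Assumption 3 gives

$$0\le\frac{\|u-(1+\rho)v\|^2}{1+\rho}=\rho\|v\|^2+\|u-v\|^2-\frac{\rho\|u\|^2}{1+\rho}\le\rho\|v\|^2+\delta_1^2-\rho\chi_\rho\|u\|^2. \tag{A.3}$$

Taking expectations at $x=x^R$ proves the first bound in (3.1). The second follows by averaging over the nodes and taking $z=0$ in (2.3).

**The rate.** The choice $\rho=(1+\delta_2^2)/(1-\delta_2^2)$ gives $\rho\chi_\rho=(1-\delta_2^2)/2$. Hence

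$$\frac{\delta_1^2}{\rho\chi_\rho}=2r^2,\qquad\frac1{\chi_\rho}=\frac{2(1+\delta_2^2)}{(1-\delta_2^2)^2}\le\frac2{(1-\delta_2)^2}. \tag{A.4}$$

The stated schedule gives $D_j\le(2L(e_{j,0}+q_j)+\sigma^2)/\sqrt T$, and (3.2) follows. ∎

### A.2 Proof of Theorem 3.2

Let $(\varphi,m)$ be $(f,\mu_{\rm loc})$ or $(F,\mu_F)$. For a point $x$, put $\Delta=\varphi(x)-\min\varphi$ and $a=\operatorname{dist}(x,\arg\min\varphi)$. Convexity gives $\Delta\le a\|\nabla\varphi(x)\|$, and quadratic growth gives $a^2\le2\Delta/m$. Thus $\Delta^2\le(2\Delta/m)\|\nabla\varphi(x)\|^2$, and so

$$\|\nabla\varphi(x)\|^2\ge\frac m2\Delta\ge\frac{m^2}4a^2. \tag{A.5}$$

**The local bound.** By (A.5) for $f$, inequality (A.2) implies

$$e_{t+1}\le(1-\mu\gamma_t)e_t+\frac{L\gamma_t^2\sigma^2}2+\beta_t.$$

Both schedules have $\gamma_t\le1/L\le1/\mu$, so the right side is nondecreasing in $e_t$. Also $e_0\le U_0$. To obtain $e_t\le U_t$ by induction, it suffices to check that the right side at $U_t$ is at most $U_{t+1}$.

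In case (i), $(1-\mu\gamma)U_t+L\gamma^2\sigma^2/2+\bar\beta=U_{t+1}$. In case (ii), with $s=t+t_0$, the right side at $U_t$ is at most

$$\frac{(s-2)A}{s(s-1)}+\frac A{s^2}\le\frac{(s-2)A+A}{s(s-1)}=U_{t+1}.$$

**Heterogeneity at a local minimizer.** Given $x$, let $y$ be the nearest minimizer of $f$. Since $\nabla f(y)=0$, Assumption 3 at $y$ says exactly that $\|\nabla F(y)\|\le r$. By (A.5) for $F$, we get $\|y-x^\star\|\le2r/\mu_F$. Therefore

$$\|x-x^\star\|^2\le2\|x-y\|^2+2\|y-x^\star\|^2\le\frac{4(f(x)-f^\star)}{\mu_{\rm loc}}+\frac{8r^2}{\mu_F^2}.$$

Taking expectations at $x=x^T$ proves (3.3). The bounds (3.4) follow from (A.1) for $F$ expanded at $x^\star$, and from (2.3) with $z=x^\star$. ∎

### A.3 Explicit Constants and Tightness

The proofs above do not depend on this subsection.

**The source's constants.** Let Assumptions 1–4 hold in full. Taking $z=x-\nabla f(x)/L$ in (A.1) gives $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$. Combining this with (A.3)–(A.5) and $e_{i,T}\le U_{i,T}$ yields

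$$\mathbb E[F(x_i^T)-F^\star]\le\frac2{\mu_F}\mathbb E\|\nabla F(x_i^T)\|^2\le\frac{8LU_{i,T}}{\mu_F(1-\delta_2)^2}+\frac{4r^2}{\mu_F}.$$

By (2.3) and quadratic growth, $\mathbb E\mathcal C_T$ is at most $2/\mu_F$ times the average of the right side over $i$. Enlarging $r^2$ to $\delta_1^2/(1-\delta_2)^2$ gives exactly the four bounds in Theorems B.4 and B.5 of the source.

**The order of the floor.** Adapting the biased oracle of Ajalloeian & Stich (2020), take two honest nodes with

$$f_\pm(x)=\frac{x^2}2\pm\int_0^x\sqrt{\delta_1^2+\delta_2^2s^2}\,ds,\qquad F(x)=\frac{x^2}2.$$

The integrand is $\delta_2$-Lipschitz, so Assumptions 2–4 hold with $L=2$, $\mu_{\rm loc}=1-\delta_2$ and $\mu_F=1$. The minimizer of $f_\pm$ is $\mp r$.

Start each node at its minimizer, with exact gradients and all weight on its own candidate. The budgets are zero and neither node moves. For every $t$,

$$\|\nabla F(x_i^t)\|^2=\mathcal G_t=\mathcal C_t=2\bigl(F(x_i^t)-F^\star\bigr)=r^2.$$

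Thus the dependence of the floors in (3.2)–(3.4) on $\delta_1$ and $\delta_2$ cannot be improved beyond a constant factor.

## B LASA: Proof of Proposition 4.1

Fix $i$ and $t$, drop these indices, and let $k\in\mathcal S_i$. Keeping only the $k$th term in the denominator of (4.1) gives $\omega_j\le e^{-\tau(\ell_j-\ell_k)}$. Equivalently, $\ell_j\le\ell_k+\tau^{-1}\log(1/\omega_j)$. Averaging with the weights $\omega_j$ and using concavity of the logarithm gives

$$\sum_j\omega_j\ell_j\le\ell_k+\frac H\tau\le\ell_k+\frac{\log|\mathcal S_i|}\tau. \tag{B.1}$$

The choice $k=i$ gives the deterministic budgets.

With these budgets, the first step of Appendix A.1 shows that $\ell_{ii}^t$ is integrable. So is $\Delta_{i,t}^{\rm gain}$, which lies between $0$ and $\ell_{ii}^t-f_i^\star$. Now take $k$ in (B.1) to be an honest candidate of least loss. By Jensen's inequality,

$$f_i(x_i^{t+1})\le f_i(\tilde x_i^t)+\frac{H_{i,t}}{\tau_t}-\Delta_{i,t}^{\rm gain}.$$

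Taking expectations gives (2.2) with the numbers (4.2). ∎
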